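# How Large Must the Anchor Batch Be? Recursive Variance Reduction and Lee–Yang Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The recursive gradient estimator in SRVR-HMC starts from a minibatch gradient, the *anchor*, whose error persists as a constant external field. We ask how many samples the anchor needs if it is used optimally. For a $\Lambda$-sub-Gaussian target and noise bounded by $\sigma$, we show that $O((1+\sigma^2\Lambda)\log(1/\epsilon))$ samples give error $\epsilon$, whatever the dimension or spectral gap. We then determine the exact exponential rate of the optimal error for every smooth dissipative target. It is an explicit function of the nearest complex zero of the partition function. The same method shows that every stochastic gradient sampler for $\alpha$-strongly log-concave targets needs a budget of $\Omega(\sigma^2\alpha^{-1}\log(1/\epsilon))$ queries, which improves the known lower bounds for sub-Gaussian noise.

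## 1 Introduction

Stochastic gradient samplers draw from $\pi\propto e^{-f}$, where $f=n^{-1}\sum_{i=1}^nf_i$, without reading all the data at every step. The SRVR-HMC algorithm of Zou, Xu and Gu [1] discretizes underdamped Langevin dynamics and drives it with the recursive estimator of [2, 3]:

$$
g_0=\frac1{B_0}\sum_{i\in\mathcal B_0}\nabla f_i(x_0),\qquad g_k=g_{k-1}+\frac1B\sum_{i\in\mathcal B_k}\big[\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big].\tag{1.1}
$$

This estimator has two sources of error. Over a fixed time horizon, the error of the increments vanishes with the step size. The error of the anchor $g_0$ is instead passed unchanged to every $g_k$. A long epoch with a small step therefore samples the target tilted by the unknown field $g_0-\nabla f(x_0)$.

The analysis in [1] controls this effect by taking $B_0=\widetilde O(\epsilon^{-4}\mu_*^{-1}\wedge n)$. Here $\mu_*$ is a spectral gap bound that can be exponentially small in the dimension $d$. We ask what is actually necessary:

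> *If the increments are made as accurate as we like, how well can one sample from a single anchor batch of size $B_0$?*

The batch determines the field only to within $B_0^{-1/2}$. Nevertheless, the optimal sampling error is exponentially small in $B_0$. Its exponent is set by the zeros of the partition function in a complex external field, known as Lee–Yang zeros [4].

### 1.1 Our contributions

- We give an accept/reject correction for which one anchor batch of size $O((1+\sigma^2\Lambda)\log(1/\epsilon))$ suffices. Under the assumptions of [1], $\Lambda$ is at most linear in $d$ (Theorem 3.3 and Corollary 3.4).
- We find the exact exponent of the optimal error, in both total variation and 2-Wasserstein distance (Theorem 3.5 and Corollary 3.6). When the bound $G$ on the anchor samples is large, the optimal batch size is asymptotically $\frac{G^2}{2r^2}\log(1/\epsilon)$, where $r$ is the distance from the zeros to real space.
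- We prove a non-asymptotic lower bound that matches Theorem 3.3. It holds for every stochastic gradient algorithm with a fixed query budget, even in one dimension with condition number two (Theorem 3.8).

Our upper bounds count samples. They do not charge for increments or arithmetic, so they are not bounds on total gradient complexity. The lower bound does apply to total gradient complexity.

### 1.2 Additional related work

The closest work is that of Chen, Chewi, Daskalakis and Rakhlin [5]. They show that light-tailed stochastic gradients permit $\operatorname{polylog}(1/\epsilon)$ query complexity, with a noise term proportional to the log-Sobolev constant $C_{LS}$. They also give lower bounds, partly building on [6]. When only the variance is bounded, the complexity is of order $1/\epsilon$ [5, 7]. Low-order corrections for gradient noise appear in [8].

**Table 1:** Samples needed for error $\epsilon$. Row 2 is the noise term of a total query bound. Rows 4 and 5 concern $\alpha$-strongly log-concave targets with sub-Gaussian noise and $\sigma^2\gtrsim\alpha$.

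| Result | Bound |
|---|---|
| SRVR-HMC, anchor of one epoch [1] | $\widetilde O(\epsilon^{-4}\mu_*^{-1})$ |
| Stochastic proximal sampler [5] | $\widetilde O(\sigma^2C_{LS}\operatorname{polylog}(1/\epsilon))$ |
| **Algorithm 1** (Theorem 3.3) | $O((1+\sigma^2\Lambda)\log(1/\epsilon))$ |
| Previous lower bounds [5, Remark 6] | $\Omega\big(\sigma^2/\alpha+\sqrt{(\sigma^2/\alpha)\log(1/\epsilon)}\big)$ |
| **Lower bound** (Theorem 3.8) | $\Omega((\sigma^2/\alpha)\log(1/\epsilon))$ |
| **Optimal anchor** (Corollary 3.6) | $(1+o(1))\log(1/\epsilon)/\mathcal E(u_*)$ |

By Herbst's argument one can always take $\Lambda\le C_{LS}$. For multimodal targets the gap can be exponential.

Sampling from a law that depends on an unknown input law is the subject of Bernoulli factories. Nacu and Peres [9] showed that exact simulation with exponential tails is equivalent to analyticity, and Taylor [10] characterizes power tails. Our budget is fixed, and Remark 3.7 shows that the optimal error decays faster than the tail of any exact sampler.

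Several of our tools have precedents:

- Unbiased estimation of polynomial approximants is standard in functional estimation [11, 12].
- Signed kernels are turned into samplers by rejection in [13].
- The three-lines theorem is used for sample complexity in [14].
- Lemma A.1 is a tensor version of a bound on symmetric polynomials [15]. Lemma A.3 refines Bernstein coefficient bounds of the kind used in [16].
- Zero-free regions underlie Barvinok's interpolation method [17], where they control computation time.

**Notation.** On $\mathbb C^d$, the product $z\cdot x$ is bilinear and $|z|$ is the Euclidean norm. We identify laws with their densities. A law $\pi$ is *$\Lambda$-sub-Gaussian* if $\mathbb E_\pi e^{v\cdot(x-\mathbb E_\pi x)}\le e^{\Lambda|v|^2/2}$ for all real $v$. From now on $N=B_0$.

## 2 The proposed algorithm

As in [1], take $x_0=0$. Put $y=\nabla f(0)$ and $F(x)=f(x)-y\cdot x$. The accumulated increments in (1.1) estimate $\nabla F(x_k)$. They are unchanged when linear functions are added to the $f_i$, so they say nothing about $y$. For $z\in\mathbb C^d$, define

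$$
Z(z)=\int e^{-F(x)-z\cdot x}\,dx,\qquad \pi_z(x)=\frac{e^{-F(x)-z\cdot x}}{Z(z)}.
$$

The target is $\pi=\pi_y$.

An **anchor rule** knows $F$, observes $N$ independent copies $\xi_1,\dots,\xi_N$ of $\nabla f_i(0)$ with $i$ uniform, and outputs a random point. For exponential family likelihoods, $F$ is known in advance and $N$ is simply the number of data points read.

**Remark 2.1.** In [1] the batch is drawn without replacement. Such a batch can simulate an independent one, by repeating earlier draws with the appropriate probabilities, so our upper bounds carry over. The two batch laws differ by at most $N^2/n$ in total variation, so our lower bounds carry over up to an additive $O(N^2/n)$.

Let $\bar y=g_0$ be the batch mean. Conditionally on the batch, an epoch of SRVR-HMC is an epoch with an exact anchor for the components $f_i+(\bar y-y)\cdot x$. By [1, Theorem 3.3], its output approaches $\pi_{\bar y}$ as the step size tends to zero and then the duration tends to infinity. We treat such draws as exact.

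To remove the remaining bias, let $w_j=\xi_j-\bar y$. For a function $\Phi$ of the field and an order $K\le N$, set

$$
T_k\Phi=\frac1{k!}\binom Nk^{-1}\sum_{j_1<\dots<j_k}D^k\Phi(\bar y)[w_{j_1},\dots,w_{j_k}],\qquad T=\sum_{k=0}^KT_k .
$$

The correction weight is

$$
W(x)=\frac{T[z\mapsto\pi_z(x)]}{\pi_{\bar y}(x)}.\tag{2.1}
$$

It is a polynomial in $x$ determined by the batch and the first $K$ moments of $\pi_{\bar y}$. For example, if $\pi_{\bar y}$ has mean $\bar x$ and covariance $\Sigma$, then $K=2$ gives

$$
W(x)=1-\frac1{2N(N-1)}\sum_j\big[(w_j\cdot(x-\bar x))^2-w_j^\top\Sigma w_j\big].
$$

---

**Algorithm 1** Sampling with a corrected anchor

1. Draw one anchor batch of size $N$, and form $\bar y$ and $W$.
2. Repeat at most $3K$ times:
   - Draw $X\sim\pi_{\bar y}$ by running an epoch from $x_0$ with the same anchor.
   - Return $X$ with probability $\overline W(X)/2$, where $\overline W=(W\vee0)\wedge2$.
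3. If every proposal was rejected, return the last one.

---

## 3 Main theory

We use the two assumptions of [1].

**Assumption 3.1** (Smoothness). Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2** (Dissipativeness). For some $m,b>0$ and all $x$, we have $\nabla f(x)\cdot x\ge m|x|^2-b$.

Under these assumptions $F$ grows quadratically, so $Z$ is entire.

### 3.1 Convergence analysis of the proposed algorithm

**Theorem 3.3.** Suppose that $\pi$ is $\Lambda$-sub-Gaussian and $|\xi_j-y|\le\sigma$ almost surely. If $K\ge1$ and $N\ge K\max\{1,2^{16}\sigma^2\Lambda\}$, then the output of Algorithm 1 satisfies

$$
\mathrm{TV}(\mathrm{Law}(X),\pi)\le4^{1-K}.
$$

**Corollary 3.4.** Under Assumptions 3.1 and 3.2, let $G=\max_i|\nabla f_i(0)|$. One anchor batch of size

$$
N=O\Big(\Big(1+\frac{G^2(b+d)}m\Big)\log\frac1\epsilon\Big)
$$

gives total variation error $\epsilon\le1/2$. The same holds for $\mathcal W_2$, with an extra factor $2+(b+d)/m+G^2/m^2$ inside the logarithm.

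### 3.2 The exact error exponent

For $u>0$, define

$$
\mathcal E(u)=\inf_{v>u}\frac{u\log\cosh v}{v-u},\qquad \mathcal E(\infty)=\infty.\tag{3.1}
$$

This function is continuous and increasing. It satisfies $\mathcal E(u)\sim2u^2$ as $u\to0$, and $\mathcal E(u)=u$ for $u\ge\log2$ (see Appendix A.3).

We first consider a model in which a sample reveals its entire component. Let $f^1,\dots,f^S$ be known smooth dissipative functions whose pairwise differences are Lipschitz. The finite sum contains them in unknown proportions $p$, which lie in the probability simplex $\Delta$. For $p\in\mathbb C^S$ with $\sum_jp_j=1$, write

$$
f_p=\sum_jp_jf^j,\qquad Z(p)=\int e^{-f_p},\qquad \pi_p=e^{-f_p}/Z(p).
$$

A rule sees $N$ independent labels with law $p$ and outputs a point. Let $\mathcal R_N$ be the infimum over rules of the worst-case distance, over $p\in\Delta$, between the output law and $\pi_p$. The distance may be either $\mathrm{TV}$ or $\mathcal W_2$.

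**Theorem 3.5.** Define $u_*\in(0,\infty]$ by

$$
\cosh u_*=\inf\Big\{\|p\|_1:\ p\in\mathbb C^S,\ \textstyle\sum_jp_j=1,\ Z(p)=0\Big\}.
$$

For either distance,

$$
\lim_{N\to\infty}-\frac1N\log\mathcal R_N=\mathcal E(u_*).
$$

We now return to anchor rules. Fix a smooth dissipative $F$, and take the worst case over all laws of $\xi$ on the ball $\{|\xi|\le G\}$.

**Corollary 3.6.** The optimal error of an anchor rule has exponent $\mathcal E(u_*)$, where

$$
\cosh u_*=\inf\Big\{\sum_j|p_j|:\ \sum_jp_j=1,\ Z\Big(\sum_jp_j\xi^j\Big)=0\Big\}.\tag{3.2}
$$

The infimum is over finite families of complex weights $p_j$ and real points $\xi^j$ with $|\xi^j|\le G$. Moreover:

1. We have $u_*>0$, and $u_*=\infty$ exactly when $\pi_0$ is Gaussian. For every other target, the optimal batch size is $(1+o(1))\log(1/\epsilon)/\mathcal E(u_*)$ as $\epsilon\to0$.
2. Let $r=\inf\{|\operatorname{Im}z|:Z(z)=0\}$. If $0<r<\infty$, then $\mathcal E(u_*)\sim2r^2/G^2$ as $G\to\infty$.
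3. If $\operatorname{Cov}(\pi_y)\preceq\Lambda I$ for all real $y$, then $r\ge\pi/(2\sqrt\Lambda)$.

**Remark 3.7.** One could instead stop an exact sampler after $N$ draws and count unfinished runs as errors. The analyticity argument of [9] shows that this gives an exponent of at most $\log\cosh u_*$ (Appendix A.3). As $u_*\to0$, that is one quarter of $\mathcal E(u_*)$.

### 3.3 Implication for general stochastic gradient samplers

Suppose that a query at $x$ returns $\nabla F(x)+\xi$, with a fresh independent $\xi$. Any algorithm making at most $N$ queries is then an anchor rule.

**Theorem 3.8.** Let $d=1$ and $F(x)=x^2/2-\log\cosh(ax)$, with $a\ge1/\sqrt2$. Let $G\ge\pi/(2a)$. Suppose that an algorithm makes at most $N$ queries and has error at most $\epsilon$, in $\mathrm{TV}$ or $\mathcal W_2$, for every law of $\xi$ on $\{-G,G\}$. Then

$$
N\ge\frac{2a^2G^2}{\pi^2}\log\frac c\epsilon,
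$$

where $c>0$ is an absolute constant.

**Remark 3.9.** For $a=1/\sqrt2$ we have $1/2\le F''\le1$, and the noise is bounded by $2G$. Rescaling gives $\alpha$-strongly convex, $2\alpha$-smooth potentials with noise bounded by any $\sigma\ge2\pi\sqrt\alpha$. For these, total variation error $\epsilon$ requires

$$
N\ge\frac{\sigma^2}{8\pi^2\alpha}\log\frac c\epsilon .
$$

These targets are $\alpha^{-1}$-sub-Gaussian, so Theorem 3.3 is optimal up to a constant when $\sigma^2\Lambda\ge4\pi^2$. The bound concerns a fixed budget and makes no claim about expected query counts.

## 4 Example: Gaussian mixture distributions

The first experiment in [1] is built from two-component Gaussian mixtures. For the basic such target, the exponent has a closed form. Let $\pi_0=\frac12\mathcal N(a,I)+\frac12\mathcal N(-a,I)$ on $\mathbb R^d$. Then

$$
Z(z)\propto e^{z\cdot z/2}\cosh(a\cdot z).
$$

Hence $r=\pi/(2|a|)$, and it is attained at a purely imaginary zero. The two bounds in (A.5) below then coincide and give

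$$
\sinh u_*=\frac{\pi}{2G|a|}.
$$

If $G|a|\le2\pi/3$, the exponent is exactly $\operatorname{arsinh}(\pi/(2G|a|))$. If $G|a|$ is large, the optimal batch size is asymptotically

$$
\frac2{\pi^2}\,G^2|a|^2\log\frac1\epsilon .
$$

The anchor cost is thus quadratic in the distance between the modes, although $C_{LS}$ is exponential in $|a|^2$. Every tilt has covariance at most $(1+|a|^2)I$, so the constant in Corollary 3.6(3) is sharp.

## 5 Conclusions

The anchor of a recursive gradient estimator needs only logarithmically many samples in $1/\epsilon$, regardless of how slowly the dynamics mixes. The logarithm is necessary for every non-Gaussian target, and the Lee–Yang zeros determine its coefficient. We leave open whether that coefficient can be attained with efficient computation in high dimension.

## References

[1] D. Zou, P. Xu, Q. Gu. Stochastic gradient Hamiltonian Monte Carlo methods with recursive variance reduction. NeurIPS, 2019.

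[2] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[3] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[4] C. N. Yang, T. D. Lee. Statistical theory of equations of state and phase transitions, I and II. Phys. Rev., 1952.

[5] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[6] N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. Bernoulli, 2022.

[7] W. Ou, X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

[8] S. Vollmer, K. Zygalakis, Y. W. Teh. (Non-)asymptotic properties of stochastic gradient Langevin dynamics. arXiv:1501.00438.

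[9] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.

[10] J. Taylor. Dice enterprises and polynomial approximation: uniform query tails. arXiv:2610.38964.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[12] J. Jiao, Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. IEEE Trans. Inf. Theory, 2020.

[13] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

[14] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

[15] P. Gopalan, A. Yehudayoff. Inequalities and tail bounds for elementary symmetric polynomials. Preprint, 2014.

[16] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

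[17] A. Barvinok. *Combinatorics and Complexity of Partition Functions.* Springer, 2016.

[18] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.

[19] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. COLT, 2017.

[20] J. Siciak. On some extremal functions and their applications in the theory of analytic functions of several complex variables. Trans. AMS, 1962.

[21] M. Baran. Siciak's extremal function of convex sets in $\mathbb C^N$. Ann. Polon. Math., 1988.

## A Proof of main theory

### A.1 Proof of Theorem 3.3

The following lemma holds for functions with values in any Banach space.

**Lemma A.1.** Suppose $|\xi_j-y|\le\sigma$ and $K\le N$.

1. If $P$ is a polynomial of degree at most $K$, then $\mathbb E\,TP=P(y)$.
2. If $\Phi$ is holomorphic with norm at most $A$ on the complex ball $|z-\bar y|\le R$, then for $1\le k\le K$,
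$$
\|T_k\Phi\|\le A\Big(\frac{7\sigma}{R}\sqrt{\frac kN}\Big)^k.
$$

*Proof of Theorem 3.3.* The algorithm commutes with translations of the field and with translations and rescalings of $x$. We may therefore assume $y=0$, $\mathbb E_\pi x=0$ and $\Lambda=1$.

Put $\delta=1/36$, so that $7\sigma\sqrt{K/N}\le\delta$. Hoeffding's inequality in Hilbert space [18] states that $\mathbb P(|\bar y|\ge t)\le2e^{-Nt^2/(2\sigma^2)}$. Hence

$$
\mathbb P(|\bar y|\ge s\delta)\le2e^{-24Ks^2}.\tag{A.1}
$$

Let $\mathcal G=\{|\bar y|\le\delta\}$.

The function $\mathcal M(z)=\mathbb E_\pi e^{-z\cdot x}$ satisfies $|\mathcal M(z)|\le e^{|z|^2/2}$, and $\mathcal M-1$ vanishes to second order at zero. The Schwarz lemma gives $|\mathcal M(z)-1|\le3|z|^2$ on the unit ball. Consequently,

$$
|\mathcal M(z)|\ge\frac23,\qquad \|\pi_z\|_1=\frac{\mathcal M(\operatorname{Re}z)}{|\mathcal M(z)|}\le2\qquad\text{for }|z|\le\frac13.\tag{A.2}
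$$

**The signed density is nearly unbiased.** Let $\Phi(z)=\pi_z\in L^1$, so that $T\Phi=W\pi_{\bar y}$. By (A.2), its homogeneous Taylor term of degree $j$ at zero has norm at most $2(3|z|)^j$. Let $P$ be its Taylor polynomial of degree $K$.

Lemma A.1(2) with $R=2\delta$ gives, for any holomorphic $\Psi$,

$$
\|T\Psi\|\le2\sup_{|z-\bar y|\le2\delta}\|\Psi(z)\|.
$$

On $\mathcal G$ this ball lies in $\{|z|\le1/12\}$, so $\|T(\Phi-P)\|_1\le2\cdot4^{-K}$. If instead $|\bar y|=s\delta$ with $s>1$, the ball lies in $\{|z|\le s/12\}$, so $\|TP\|_1\le6s^K$. By (A.1),

$$
\mathbb E[\mathbf 1_{\mathcal G^c}\|TP\|_1]\le12\sum_{l\ge1}(l+1)^Ke^{-24Kl^2}\le e^{-20K}.
$$

Since $\mathbb E\,TP=\pi$, we obtain

$$
\big\|\mathbb E[\mathbf 1_{\mathcal G}W\pi_{\bar y}]-\pi\big\|_1\le2\cdot4^{-K}+e^{-20K}.\tag{A.3}
$$

**Clipping has little effect.** Fix a batch in $\mathcal G$. Regard $\Psi(z)=\pi_z/\pi_{\bar y}$ as an element of $L^K(\pi_{\bar y})$, so that $W=T\Psi$. For $|z-\bar y|\le R\le1/4$,

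$$
\|\Psi(z)\|_K^K=\frac{\mathcal M(\bar y)^{K-1}\,\mathcal M\big(\bar y+K\operatorname{Re}(z-\bar y)\big)}{|\mathcal M(z)|^K}\le\big(2e^{KR^2}\big)^K.
$$

Apply Lemma A.1(2) to the $k$-th term with $R=\frac14\sqrt{k/K}$. This gives

$$
\|T_k\Psi\|_K\le2e^{k/16}9^{-k}\le2\cdot8^{-k}.
$$

Also $T_0\Psi=1$, and $T_1\Psi=0$ because $\sum_jw_j=0$. Thus $\|W-1\|_K\le1/4$. The pointwise inequality $|\overline W-W|\le|W-1|^K$ now yields

$$
\int|\overline W-W|\,\pi_{\bar y}\le4^{-K}.
$$

**The rejection step.** Differentiating $\int\pi_z=1$ shows that $\int W\pi_{\bar y}=1$. On $\mathcal G$, the law of an accepted proposal is therefore within $2\cdot4^{-K}$ of $W\pi_{\bar y}$ in $L^1$.

Each proposal is accepted with probability at least $3/8$. All proposals fail with probability at most $(5/8)^{3K}\le4^{-K}$, which adds at most $2\cdot4^{-K}$ in $L^1$. Together with (A.1) and (A.3), this gives

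$$
\|\mathrm{Law}(X)-\pi\|_1\le6\cdot4^{-K}+e^{-20K}+2e^{-24K}\le7\cdot4^{-K}.
$$

Halving proves the theorem. ∎

### A.2 Proof of Corollary 3.4

Integration by parts and Assumption 3.2 give

$$
m\,\mathbb E_\pi|x|^{2k}\le(b+d+2k-2)\,\mathbb E_\pi|x|^{2k-2}.
$$

Hence $\mathbb E_\pi|x|^{2k}\le(2k-1)!!\,((b+d)/m)^k$. By symmetrization,

$$
\mathbb E_\pi e^{v\cdot(x-\mathbb E_\pi x)}\le\mathbb E_\pi\cosh(2|v||x|)\le e^{2|v|^2(b+d)/m}.
$$

Now apply Theorem 3.3 with $\Lambda=4(b+d)/m$ and $\sigma=2G$.

For the Wasserstein bound, the maximal coupling gives

$$
\mathcal W_2(\nu,\pi)^4\le8\,\mathrm{TV}(\nu,\pi)\int|x|^4(\nu+\pi).
$$

Given the batch, the output density is at most $3K\pi_{\bar y}$. The potential of $\pi_{\bar y}$ is dissipative with constants $m/2$ and $b+\sigma^2/(2m)$. The moment bound above therefore controls the integral, and the claim follows. ∎

### A.3 Proof of Theorem 3.5

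Let $I(t)=\sup_{v\ge0}(tv-\log\cosh v)$ be the Cramér function of a fair sign, and put $t(u)=\mathcal E(u)/u$. By (3.1), $I(t)\le tu$ exactly when $t\le t(u)$.

On $(0,1]$, the ratio $I(t)/t$ increases strictly and continuously from $0$ to $\log2$, and it is asymptotic to $t/2$ at zero. Thus $t(u)$ is its inverse, extended by $1$ for $u\ge\log2$. This proves the properties stated after (3.1).

We need two lemmas. Write $\mathcal H=\{p\in\mathbb C^S:\sum_jp_j=1\}$.

**Lemma A.2.** Let $p\in\mathcal H$ with $\|p\|_1=\cosh u>1$. There is a trigonometric polynomial $\Gamma:\mathbb C\to\mathcal H$ of degree one such that

$$
\Gamma(\mathbb R)\subset\Delta,\qquad \Gamma(iu)=p,\qquad \|\Gamma(\zeta)\|_1=\cosh(\operatorname{Im}\zeta).
$$

In particular, every polynomial $Q$ of degree at most $k$ satisfies $|Q(p)|\le e^{ku}\sup_\Delta|Q|$.

**Lemma A.3.** Let $\varphi$ be holomorphic on $\{p\in\mathcal H:\|p\|_1<\cosh u_*\}$ and real on $\Delta$. Fix $0<u<u_*$ and $0<t<t(u)$. There are real estimators $\widehat\varphi_N$, based on $N$ labels, such that

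$$
\sup_{p\in\Delta}|\mathbb E_p\widehat\varphi_N-\varphi(p)|\le Ce^{-tuN},\qquad \max_{\text{samples}}|\widehat\varphi_N-\varphi(q)|\to0 .
$$

Here $q$ is the vector of empirical frequencies.

*Proof of Theorem 3.5.* Constants below do not depend on $N$ or on the rule. The function $Z$ is entire on $\mathcal H$, because $f^1$ grows quadratically and the differences grow at most linearly. It is positive on $\Delta$, so compactness gives $u_*>0$.

**Lower bound on the error.** If $Z$ has no zero there is nothing to prove. Otherwise let $Z(p^*)=0$ with $\|p^*\|_1=\cosh u$, and take $\Gamma$ from Lemma A.2.

The test function $\psi=\exp(i\operatorname{Im}f_{p^*})$ has modulus one. It is Lipschitz because $\sum_j\operatorname{Im}p^*_j=0$. The entire function $Y(p)=\int\psi e^{-f_p}$ satisfies $Y(p^*)>0$.

Consider a rule with worst-case error $\epsilon$. Then

$$
Q(p):=\mathbb E_p\psi(X)=\sum_{j_1,\dots,j_N}p_{j_1}\cdots p_{j_N}\,\mathbb E[\psi(X)\mid j_1,\dots,j_N]
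$$

is a polynomial with $|Q(p)|\le\|p\|_1^N$ for complex $p$. The entire periodic function $H=(ZQ-Y)\circ\Gamma$ has three properties:

- On the real axis, $|H|\le C\epsilon$.
- On the line $\operatorname{Im}\zeta=v>u$, $|H|\le C_v\cosh^Nv$.
- At $\zeta=iu$, $|H|=Y(p^*)$.

The three-lines theorem gives $Y(p^*)\le(C\epsilon)^{1-u/v}(C_v\cosh^Nv)^{u/v}$. Therefore

$$
\epsilon\ge c_v\exp\Big(-N\,\frac{u\log\cosh v}{v-u}\Big).
$$

Optimizing over $v$ and $p^*$ shows that $\limsup-\frac1N\log\mathcal R_N\le\mathcal E(u_*)$.

**Upper bound on the error.** Fix $u<u_*$ and $t<t(u)$, and apply Lemma A.3 to $\varphi=1/Z$. Define

$$
\nu_0=e^{-\max_jf^j},\qquad h_j=\max_lf^l-f^j,\qquad h_p=\sum_jp_jh_j .
$$

Then $0\le h_j\le C(1+|x|)$ and $e^{-f_p}=\nu_0e^{h_p}$. Put

$$
\nu=\frac{\nu_0}{\int\nu_0},\qquad \theta=\frac{\int\nu_0}{2\max_\Delta Z}\le\frac12 .
$$

Let $J=\lfloor\gamma N\rfloor$ for a small $\gamma>0$. Given the labels, let $\kappa(x)$ be the average, over all their orderings, of

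$$
\widehat\varphi_{N-J}(j_{J+1},\dots,j_N)\;\nu_0(x)\sum_{k=0}^J\frac{h_{j_1}(x)\cdots h_{j_k}(x)}{k!}.\tag{A.4}
$$

In every ordering, the frequencies of the last $N-J$ labels are within $2\gamma$ of $q$ in $\ell^1$. So for small $\gamma$ and large $N$, the first factor of (A.4) always lies between $(1-\theta)/Z(q)$ and $(1+\theta)/Z(q)$.

All terms in (A.4) are then nonnegative, and the term $k=0$ gives $\kappa\ge\theta\nu$. By Maclaurin's inequality, the average of $h_{j_1}\cdots h_{j_k}$ over orderings is at most $h_q^k$. Hence $\int\kappa\le1+\theta$. It follows that

$$
\kappa+\Big(1-\int\kappa\Big)\nu
$$

is a probability density for every sample. Our rule draws from it.

For a fixed ordering, the two blocks of labels in (A.4) are independent. Thus

$$
\mathbb E_p\kappa=\pi_p\,(1+\epsilon_p)(1-\tau_p),
$$

where $|\epsilon_p|\le Ce^{-tu(N-J)}$ and $\tau_p(x)=\mathbb P(\mathrm{Poisson}(h_p(x))>J)$. For every $\lambda\ge1$ we have $\tau_p\le\lambda^{-J}e^{\lambda h_p}$. Taking $\lambda=e^{u/\gamma}$ gives $\|\tau_p\|_{L^2(\pi_p)}\le Ce^{-uN}$, uniformly in $p$.

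Since also $\nu\le C\pi_p$, the output law $\widehat\pi_p=\mathbb E_p\kappa+(1-\int\mathbb E_p\kappa)\nu$ satisfies

$$
\|\widehat\pi_p/\pi_p-1\|_{L^2(\pi_p)}\le Ce^{-tu(1-\gamma)N}.
$$

This bounds total variation.

The potentials $f_p$ are uniformly smooth and dissipative, with bounded gradients at zero. They therefore satisfy a log-Sobolev inequality with a common constant [19, Proposition 3.2, after rescaling]. The Otto–Villani theorem gives $\mathcal W_2^2\le2C_{LS}\mathrm{KL}\le2C_{LS}\chi^2$, so the same bound holds for $\mathcal W_2$.

Finally let $\gamma\downarrow0$, $t\uparrow t(u)$ and $u\uparrow u_*$. ∎

*Proof of Remark 3.7.* Suppose an exact sampler uses $\mathcal T$ labels, with $\sup_p\mathbb P_p(\mathcal T\ge k)\le C\lambda^{-k}$. The homogeneous polynomial $\mathbb E_p[\psi(X);\mathcal T=k]$ is dominated coefficientwise by $\mathbb P_p(\mathcal T=k)$. At complex $p$ its modulus is therefore at most $C(\|p\|_1/\lambda)^k$.

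The sum $Q$ of these polynomials is holomorphic on $\{p\in\mathcal H:\|p\|_1<\lambda\}$. It satisfies $ZQ=Y$ there by analytic continuation from $\Delta$. Since $Y(p^*)>0$ at any zero $p^*$, we must have $\lambda\le\cosh u_*$. ∎

### A.4 Proof of Corollary 3.6

Let $\rho(G)$ denote the right side of (3.2). Any finite set of points $\xi^j$ in the ball gives an instance of Theorem 3.5, with $f^j=F+\xi^j\cdot x$. This proves the lower bound on the error.

For the upper bound, fix $\lambda>1$. Choose a polytope that contains the ball of radius $G$ and lies in the ball of radius $\lambda G$. Round each sample randomly to a vertex, preserving its mean. Theorem 3.5 then gives an exponent of at least $\mathcal E(\operatorname{arcosh}\rho(\lambda G))$. The identity $\xi=\lambda(\xi/\lambda)+(1-\lambda)0$ shows that $\rho(G)\le(2\lambda-1)\rho(\lambda G)$. Now let $\lambda\downarrow1$.

For the remaining claims, let $z=\sum_jp_j\xi^j$ with $\|p\|_1=\cosh u$. Since $\|p\|_1^2\ge1+\|\operatorname{Im}p\|_1^2$, we have

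$$
|\operatorname{Im}z|\le G\sinh u,\qquad |z|\le G\cosh u .
$$

Conversely, let $y+i\omega$ be a zero with $|y|<G$, and put $G'=G-|y|$. This zero is represented by the two points $y\pm G'\omega/|\omega|$ with weights $(1\pm i|\omega|/G')/2$. Therefore

$$
\frac rG\le\sinh u_*\le\frac{|\omega|}{G-|y|}.\tag{A.5}
$$

*Part 1.* The bounds on $z$ and the absence of real zeros give $u_*>0$. Every $z$ has some representation, so $u_*=\infty$ means that $Z$ has no zeros. A zero-free entire function with $|Z(z)|\le Ce^{C|z|^2}$ is the exponential of a quadratic, and then $\pi_0$ is Gaussian. The converse is clear.

*Part 2.* By (A.5), $Gu_*\to r$. Now use $\mathcal E(u)\sim2u^2$.

*Part 3.* This is the Mandelstam–Tamm bound, and we recall its short proof. If $Z(y+i\omega)=0$, then $s=\omega\cdot(x-\mathbb E_{\pi_y}x)$ satisfies $\mathbb E_{\pi_y}\cos s=0$. The elementary inequality $\cos s\ge\pi/4-s^2/\pi$ gives $\Lambda|\omega|^2\ge\pi^2/4$. ∎

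### A.5 Proof of Theorem 3.8

Put $r=\pi/(2a)\le\pi/\sqrt2$ and $\psi(x)=e^{irx}$. Since $Z(z)\propto e^{z^2/2}\cosh(az)$,

$$
\phi(z):=\int\psi\,\pi_z=\frac{Z(z-ir)}{Z(z)}=-i\,e^{-irz-r^2/2}\tanh(az).
$$

Give $\pm G$ the probabilities $\cos^2(\zeta/2)$ and $\sin^2(\zeta/2)$, so that the field is $z=G\cos\zeta$. As in Appendix A.3, $Q(\zeta)=\mathbb E\psi(X)$ extends to an entire function with $|Q(\zeta)|\le\cosh^N(\operatorname{Im}\zeta)$.

Let $\sinh u=r/G\le1$, and define

$$
H(\zeta)=\frac{z^2+r^2}{z^2+9r^2}\,\big(Q(\zeta)-\phi(z)\big).
$$

For $0\le\operatorname{Im}\zeta\le2u$ we have $|\operatorname{Im}z|\le G\sinh2u\le2\sqrt2\,r<3r$. On this strip the rational factor cancels the only poles of $\tanh(az)$, which are $\pm ir$. The factor and its product with $\tanh(az)$ are fixed bounded functions of $z/r$. The exponential in $\phi$ is bounded by an absolute constant.

Hence $H$ is holomorphic and periodic on the strip. With an absolute constant $C$, it satisfies $|H|\le C\epsilon$ on the real axis and $|H|\le C\cosh^N(2u)$ on the upper edge.

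At $\zeta=-\pi/2+iu$ we have $z=ir$, and the residue of $\tanh$ gives $|H|=e^{r^2/2}/(2\pi)$. The three-lines theorem now yields

$$
\frac1{4\pi^2}\le C^2\epsilon\cosh^N(2u)=C^2\epsilon\Big(1+\frac{2r^2}{G^2}\Big)^N\le C^2\epsilon\exp\Big(\frac{\pi^2N}{2a^2G^2}\Big).
$$

Taking logarithms proves the theorem. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

*Part 1.* By linearity, it suffices to treat $P(z)=(v\cdot z)^l$ with $l\le K$. Expanding each $\xi_j=\bar y+w_j$ shows that $TP$ is the average of $\prod_{k\le l}(v\cdot\xi_{j_k})$ over distinct indices. Its mean is $(v\cdot y)^l$.

*Part 2.* Cauchy's estimate on a polydisc, together with $k^k/k!\le e^k$, gives

$$
\frac1{k!}\big\|D^k\Phi(\bar y)[v_1,\dots,v_k]\big\|\le A(e/R)^k\prod_l|v_l|.\tag{B.1}
$$

In the symmetric algebra, $\sum_{j_1<\dots<j_k}w_{j_1}\cdots w_{j_k}$ is the coefficient of $t^k$ in

$$
\prod_j(1+tw_j)=\prod_j(1+tw_j)e^{-tw_j}.
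$$

The equality holds because $\sum_jw_j=0$.

Taking absolute values of the coefficients of $(1+s)e^{-s}$ gives the series $e_*(s)=1+\sum_{l\ge2}(l-1)s^l/l!$. For $s\ge0$ we have $e_*'(s)=se^s\le2se^{s^2}$, so $e_*(s)\le e^{s^2}$. Also $\sum_j|w_j|^2\le N\sigma^2$.

Expand the product on the right and apply (B.1) to each term. For every $t>0$ this gives

$$
\|T_k\Phi\|\le A(e/R)^k\binom Nk^{-1}t^{-k}e^{t^2N\sigma^2}.
$$

Choose $t^2=k/(2N\sigma^2)$. The claim follows from $\binom Nk\ge(N/k)^k$ and $e\sqrt{2e}<7$. ∎

### B.2 Proof of Lemma A.2

Write $p_j=(a_j+ib_j)^2$ with real $a_j,b_j$. The conditions on $p$ become

$$
|a|^2-|b|^2=1,\qquad a\cdot b=0,\qquad |a|^2+|b|^2=\cosh u .
$$

Thus $a=\cosh(u/2)\,\mathbf e$ and $b=\sinh(u/2)\,\mathbf e'$ for orthonormal real vectors $\mathbf e,\mathbf e'$. Set

$$
\Gamma_j(\zeta)=\big(\mathbf e_j\cos(\zeta/2)+\mathbf e'_j\sin(\zeta/2)\big)^2 .
$$

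The three properties follow from orthonormality and the identity $|\cos(\zeta/2)|^2+|\sin(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta)$.

Finally, $e^{ik\zeta}Q(\Gamma(\zeta))$ is a polynomial in $e^{i\zeta}$. The maximum principle on the unit disc gives the last claim. ∎

### B.3 Proof of Lemma A.3

We use the Bernstein–Walsh–Siciak theorem [20]. It states that if $V$ is the extremal function of a real convex body and $\varphi$ is holomorphic on $\{V<u_*\}$, then for each $u<u_*$, polynomials of degree $k$ approximate $\varphi$ on the body with uniform error $O(e^{-ku})$. For the simplex, $V(p)=\operatorname{arcosh}\|p\|_1$ [21].

Taking real parts and successive differences of these approximants gives, on $\Delta$,

$$
\varphi=\sum_{k\ge0}Q_k,\qquad \deg Q_k\le k,\qquad \sup_\Delta|Q_k|\le Ce^{-ku}.
$$

For a polynomial $Q$ of degree at most $k\le\ell$, let $U_\ell[Q]$ be its unique symmetric unbiased estimator from $\ell$ labels. We claim that

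$$
|U_\ell[Q]|\le(\ell+1)^Se^{\ell I(k/\ell)}\sup_\Delta|Q|.\tag{B.2}
$$

To prove this, normalize $\sup_\Delta|Q|=1$, and let $c_\beta$ be the value of the estimator at the count vector $\beta$. The homogeneous polynomial

$$
P(w)=\sum_\beta\binom\ell\beta c_\beta w^\beta
$$

equals $Q$ on $\mathcal H$. Suppose $\|w\|_1=1$ and $s=\sum_jw_j\ne0$, and write $1/|s|=\cosh v$. Lemma A.2 gives

$$
|P(w)|=|s|^\ell\,|Q(w/s)|\le e^{kv-\ell\log\cosh v}\le e^{\ell I(k/\ell)}.
$$

By continuity, the bound also holds when $s=0$. Cauchy's estimate on the torus $|w_j|=\beta_j/\ell$ now gives

$$
\binom\ell\beta(\beta/\ell)^\beta\,|c_\beta|\le e^{\ell I(k/\ell)}.
$$

The factor multiplying $|c_\beta|$ is the probability of the most likely count vector under the law $\beta/\ell$. There are at most $(\ell+1)^S$ count vectors, so this factor is at least $(\ell+1)^{-S}$. This proves (B.2).

Now set

$$
\widehat\varphi_N=\sum_{k\le tN}U_N[Q_k].
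$$

Its bias is at most $\sum_{k>tN}Ce^{-ku}=O(e^{-tuN})$.

For $1\le k\le tN$, take $\ell=\lceil k/t\rceil\le N$. Then $U_N[Q_k]$ is the average of $U_\ell[Q_k]$ over subsamples of size $\ell$. By (B.2),

$$
|U_N[Q_k]|\le C(k+1)^Se^{-k(u-I(t)/t)}.
$$

This bound does not depend on $N$, and it is summable because $t<t(u)$. For each fixed $k$, we have $U_N[Q_k]-Q_k(q)=O(1/N)$ uniformly over samples, by comparing sampling with and without replacement. Dominated convergence gives $\max|\widehat\varphi_N-\varphi(q)|\to0$. ∎
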